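\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\lb}{[\![}
\newcommand{\rb}{]\!]}
\newcommand{\ow}{\overline{w}}
\newcommand{\uw}{\underline{w}}
\DeclareMathOperator*{\essinf}{essinf}
\DeclareMathOperator*{\esssup}{esssup}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A SHORT PROOF OF THE PROBABILISTIC INTERPRETATION OF ISAACS EQUATIONS WITH TWO REFLECTING BARRIERS}
\author{Claude}
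\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}\quad We give a short proof of a theorem of Buckdahn and Li on zero-sum stochastic differential games whose payoff solves a backward stochastic differential equation with two reflecting barriers. The assumptions are theirs: compact control sets, continuous data which are Lipschitz in the state variables, and strictly separated barriers. Although the controls may use information from before the start of the game, the lower and upper value functions are deterministic and continuous. They are the unique viscosity solutions of the Isaacs equations with two obstacles, and they satisfy the dynamic programming principle. We apply Perron's method to minima of the upper barrier and finitely many smooth functions, each a strict supersolution where it attains the minimum, and to the corresponding maxima. One application of It\^o's formula compares such a function with the game, and all the assertions then follow from the comparison principle, which we also prove. No penalization, Girsanov transformation or stability estimate for reflected equations is needed.

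\section{Introduction}

This paper concerns two-player zero-sum stochastic differential games in which the payoff is the initial value of a reflected backward stochastic differential equation (RBSDE) with two barriers. The link between stochastic differential games and viscosity solutions of Isaacs equations goes back to Fleming and Souganidis~\cite{FS}. Buckdahn and Li extended it to payoffs given by BSDEs~\cite{BL1}, by RBSDEs with one barrier~\cite{BL2}, and by RBSDEs with two barriers~\cite{BL}. Equations of the last kind were introduced by Cvitani\'c and Karatzas~\cite{CK}; Hamad\`ene and Hassani~\cite{HH} solved them for arbitrary strictly separated continuous, square integrable barriers.

The main theorem of~\cite{BL} says that the two value functions, which by definition are random, are deterministic and are the unique viscosity solutions of the Isaacs equations with two obstacles. Its proof has several layers. Invariance under Girsanov transformations shows that the values are deterministic. The equation is reached by penalization from the one-barrier games of~\cite{BL2}, which are in turn limits of the games of~\cite{BL1}. The dynamic programming principle (DPP) requires a new Lipschitz estimate for RBSDEs and the pasting of nearly optimal strategies. Bayraktar and Yao~\cite{BY} treat payoffs of the same type, with unbounded controls and in a different formulation, through a DPP proved with shifted processes and a covering argument. For stationary problems see the recent work of Huang and Wei~\cite{HW}.

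A second line of work starts from the equation. \'Swi\k{e}ch~\cite{Sw} regularizes viscosity solutions and verifies them on a space carrying an additional Brownian motion. The stochastic Perron method, an adaptation of Ishii's construction~\cite{I}, encloses the value between a viscosity subsolution and a supersolution, and then invokes comparison. Bayraktar and S\^irbu~\cite{BS} developed it for Dynkin games, and S\^irbu~\cite{S1,S2} for differential games with feedback strategies and a terminal payoff. These three papers are the closest to ours, and we take from them the overall plan and the form of the local perturbation argument. Their semisolutions are defined by martingale inequalities. A probabilistic argument is therefore needed each time a semisolution is modified: to take a minimum, to perturb in the interior, and to perturb at the terminal time.

Our simplification lies in the choice of the Perron class. We use the functions
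\[
w=h'\wedge\varphi_1\wedge\dots\wedge\varphi_N ,
\]
where $h'$ is the upper barrier, and each $\varphi_i$ is smooth and is a strict classical supersolution on the compact set $\{\varphi_i=w\}$. This class is obviously stable under minima, and a perturbation just adds one function to the list. Perron's argument thus contains no probability, and its two halves are mirror images. The game enters once. Because the list is finite, a player can follow the active $\varphi_i$ until the state has moved a fixed distance and then choose again, and It\^o's formula shows that this keeps the payoff below $w$. The bound is an almost sure bound by a number, which is why the values are deterministic. It holds for every time horizon, which gives the DPP. Smooth or piecewise smooth semisolutions have been used for related purposes before: in convex duality for control problems~\cite{FV}, for nearly optimal deterministic feedbacks~\cite{AB}, and in a Perron construction for path-dependent equations~\cite{ETZ}. The responses used by our second player are counter-strategies in the spirit of~\cite{KS}.

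Our Theorem~\ref{main} contains the main results of~\cite{BL} (Proposition~3.1, Theorems~3.1 and~4.1 there) under the same assumptions. Our Theorem~\ref{comp} is their comparison theorem, without the growth condition, which the barriers make unnecessary. Besides standard stochastic calculus we use two published results: the solvability of RBSDEs, without which the game is not defined, and the Crandall--Ishii lemma. The convergence of the penalized equations and the Lipschitz estimates, which~\cite{BL} obtains along the way, play no role here and are not reproved.

Section~2 states the two quoted results. Section~3 describes the game and compares it with the functions above. Section~4 contains the main theorem and its proof, and Section~5 proves the comparison principle.

\section{Preliminaries}

Let $B$ be the $d$-dimensional coordinate Brownian motion on the Wiener space $(\Omega,\mathcal F,P)$ over $[0,T]$, and let $\mathbb F=(\mathcal F_s)$ be its augmented filtration. We put $Q=[0,T]\times\R^n$ and write $p=(t,x)$ for its points. Balls, neighborhoods and local extrema are taken relative to $Q$. By $C^2(Q)$ we mean the restrictions of $C^2$ functions on $\R^{1+n}$, and $D$, $D^2$ denote derivatives in $x$. Matrices carry the Euclidean norm.

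\subsection{Reflected BSDEs with two barriers}

\begin{lemma}[{\cite[Theorem 3.7]{HH}}]\label{hh}
Let $0\le t<\theta\le T$. Let $F(s,y,z)$ be progressively measurable and uniformly Lipschitz in $(y,z)\in\R\times\R^d$, with $E\int_t^\theta|F(s,0,0)|^2ds<\infty$. Let $L<L'$ be continuous adapted processes on $[t,\theta]$ with $E\sup_s(|L_s|^2+|L'_s|^2)<\infty$, and let $\xi$ be $\mathcal F_\theta$-measurable with $L_\theta\le\xi\le L'_\theta$. Then there is a unique progressively measurable quadruplet $(Y,Z,K^+,K^-)$, with $Y$ continuous, $\int_t^\theta|Z_s|^2ds<\infty$ a.s., and $K^\pm$ continuous, nondecreasing and null at $t$, such that
\begin{equation}\label{rbsde}
\begin{gathered}
dY_s=-F(s,Y_s,Z_s)\,ds-dK^+_s+dK^-_s+Z_s\,dB_s,\qquad Y_\theta=\xi,\\
L\le Y\le L',\qquad \int_t^\theta(Y_s-L_s)\,dK_s^+=\int_t^\theta(L'_s-Y_s)\,dK^-_s=0 .
\end{gathered}
\end{equation}
\end{lemma}

\subsection{The Crandall--Ishii lemma}

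For $w:Q\to\R$, the superjet $J^{2,+}w(p)$ consists of the pairs $(\pi,M)$ such that
\[
w(p')\le w(p)+\langle\pi,p'-p\rangle+\tfrac12\langle M(p'-p),p'-p\rangle+o(|p'-p|^2)\quad\text{as }Q\ni p'\to p .
\]
Its closure $\bar J^{2,+}w(p)$ consists of the limits of elements of $J^{2,+}w(p_k)$ with $(p_k,w(p_k))\to(p,w(p))$. Put $\bar J^{2,-}w=-\bar J^{2,+}(-w)$. The following is a special case of \cite[Theorem 3.2]{CIL}.

\begin{lemma}\label{ci}
Let $w_1$ and $-w_2$ be upper semicontinuous on $Q$, and let $\Lambda$ be a symmetric matrix of order $1+n$. Suppose that $w_1(p)-w_2(p')-\frac12\langle\Lambda(p-p'),p-p'\rangle$ attains its maximum at $(p,p')$, and put $\pi=\Lambda(p-p')$. For every $\kappa>0$ there are symmetric matrices $M_1,M_2$ with $(\pi,M_1)\in\bar J^{2,+}w_1(p)$, $(\pi,M_2)\in\bar J^{2,-}w_2(p')$ and
\[
\langle M_1e,e\rangle-\langle M_2e',e'\rangle\le\langle(\Lambda+2\kappa\Lambda^2)(e-e'),e-e'\rangle,\qquad e,e'\in\R^{1+n}.
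\]
\end{lemma}

\section{Stochastic Differential Games with Two Barriers and a Verification Result}

The control sets $U$ and $V$ are compact metric spaces. The data are
\begin{gather*}
(b,\sigma):Q\times U\times V\to\R^n\times\R^{n\times d},\qquad f:Q\times\R\times\R^d\times U\times V\to\R,\\
\Phi:\R^n\to\R,\qquad h,h':Q\to\R .
\end{gather*}
Throughout the paper we make the assumptions of~\cite{BL}:
\begin{itemize}
\item[(H)] All the data are continuous, and Lipschitz in $(x,y,z)$ with a constant $\mu$ which does not depend on $(t,u,v)$. Moreover, $h<h'$ on $Q$ and $h(T,\cdot)\le\Phi\le h'(T,\cdot)$.
\end{itemize}
In particular the data grow at most linearly in $(x,y,z)$.

\begin{definition}
For $0\le t<\theta\le T$, let $\cU_{t,\theta}$ and $\cV_{t,\theta}$ be the sets of $\mathbb F$-progressively measurable processes on $[t,\theta]$ with values in $U$ and $V$. We write $\equiv$ for equality $ds\,dP$-a.e. A nonanticipative strategy for Player II is a map $\beta:\cU_{t,\theta}\to\cV_{t,\theta}$ such that, for each stopping time $S$ with values in $[t,\theta]$, the relation $u\equiv u'$ on $\lb t,S\rb$ implies $\beta(u)\equiv\beta(u')$ on $\lb t,S\rb$. These maps form the set $\mathcal B_{t,\theta}$. The set $\mathcal A_{t,\theta}$ of strategies $\alpha:\cV_{t,\theta}\to\cU_{t,\theta}$ for Player I is defined in the same way.
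\end{definition}

Given controls $u,v$, the state $X=X^{t,x;u,v}$ is the strong solution of
\begin{equation}\label{sde}
dX_s=b(s,X_s,u_s,v_s)\,ds+\sigma(s,X_s,u_s,v_s)\,dB_s,\qquad X_t=x .
\end{equation}
It satisfies $E\sup_s|X_s|^2<\infty$. If two pairs of controls agree on $\lb t,S\rb$, so do the two states.

Let $g$ be a Borel function with $h(\theta,\cdot)\le g\le h'(\theta,\cdot)$. We denote by $G^{t,x;u,v}_{t,\theta}[g(X_\theta)]$ the value $Y_t$ of the solution of \eqref{rbsde} with
\[
F(s,y,z)=f(s,X_s,y,z,u_s,v_s),\quad L_s=h(s,X_s),\quad L'_s=h'(s,X_s),\quad \xi=g(X_\theta).
\]
This is the backward semigroup used in~\cite{BL}. The values of the game with horizon $\theta$ and terminal function $g$ are the $\mathcal F_t$-measurable random variables
\begin{align*}
\Gamma^-_{t,\theta}[g](x)&=\essinf_{\beta\in\mathcal B_{t,\theta}}\ \esssup_{u\in\cU_{t,\theta}}\ G^{t,x;u,\beta(u)}_{t,\theta}[g(X_\theta)],\\
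\Gamma^+_{t,\theta}[g](x)&=\esssup_{\alpha\in\mathcal A_{t,\theta}}\ \essinf_{v\in\cV_{t,\theta}}\ G^{t,x;\alpha(v),v}_{t,\theta}[g(X_\theta)].
\end{align*}
The lower and upper value functions, called $W$ and $U$ in~\cite{BL}, are
\begin{equation}
W^\pm(t,x)=\Gamma^\pm_{t,T}[\Phi](x)\quad(t<T),\qquad W^\pm(T,x)=\Phi(x).
\end{equation}

For $y\in\R$, $q\in\R^n$ and a symmetric matrix $A$ of order $n$, put
\begin{gather*}
\ell(p,y,q,A,u,v)=\tfrac12\tr(\sigma\sigma^TA)+\langle q,b\rangle+f(p,y,\sigma^Tq,u,v),\\
H^-=\sup_{u\in U}\inf_{v\in V}\ell,\qquad H^+=\inf_{v\in V}\sup_{u\in U}\ell,
\end{gather*}
where $b$ and $\sigma$ are evaluated at $(p,u,v)$. Both Hamiltonians are continuous. We work with the lower game; the upper game is reduced to it at the end of Section~4. For $\varphi\in C^2(Q)$ we abbreviate
\[
\cL^{u,v}\varphi=\partial_t\varphi+\ell(\cdot,\varphi,D\varphi,D^2\varphi,u,v),\qquad
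\cH\varphi=\partial_t\varphi+H^-(\cdot,\varphi,D\varphi,D^2\varphi).
\]

\begin{definition}\label{upper}
An \emph{upper function} is a function $w=h'\wedge\varphi_1\wedge\dots\wedge\varphi_N$, with $N\ge0$ and $\varphi_i\in C^2(Q)$, such that
\begin{itemize}
\item[(a)] $w\ge h$ on $Q$ and $w(T,\cdot)\ge\Phi$;
\item[(b)] each contact set $C_i=\{\varphi_i=w\}$ is compact, and $\cH\varphi_i<0$ on $C_i$.
\end{itemize}
A \emph{lower function} is a function $w=h\vee\varphi_1\vee\dots\vee\varphi_N$ such that $w\le h'$, $w(T,\cdot)\le\Phi$, each $C_i=\{\varphi_i=w\}$ is compact, and $\cH\varphi_i>0$ on $C_i$.
\end{definition}

Taking $N=0$, we see that $h'$ is an upper function and $h$ is a lower function. The minimum of two upper functions is an upper function, because contact sets are closed and can only shrink when the two lists are merged.

The next proposition is the only probabilistic step of the proof.

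\begin{proposition}\label{verif}
Let $0\le t<\theta\le T$ and $x\in\R^n$, and let $g$ be a Borel function with $h(\theta,\cdot)\le g\le h'(\theta,\cdot)$.
\begin{itemize}
\item[\rm(i)] If $w$ is an upper function and $g\le w(\theta,\cdot)$, then $\Gamma^-_{t,\theta}[g](x)\le w(t,x)$ a.s.
\item[\rm(ii)] If $w$ is a lower function and $g\ge w(\theta,\cdot)$, then $\Gamma^-_{t,\theta}[g](x)\ge w(t,x)$ a.s.
\end{itemize}
\end{proposition}

\begin{proof}
We prove (i) in three steps and (ii) in a fourth.

\smallskip\noindent\emph{Step 1: finitely many responses.}
Let $p\in C_i$. Since $\cH\varphi_i(p)<0$, for each $u\in U$ there is $v\in V$ with $\cL^{u,v}\varphi_i(p)<0$, and this inequality persists near $(p,u)$. A finite cover of $U$ yields a finite-valued Borel map $\psi:U\to V$ and a radius $r_p>0$ such that $\cL^{u,\psi(u)}\varphi_i(p')<0$ for all $u\in U$ and $|p'-p|\le2r_p$.

Cover each $C_i$ by finitely many balls $B(p,r_p)$, and let $r>0$ be a lower bound for all their radii. Making the sets $C_i\cap B(p,r_p)$ disjoint, we obtain a Borel partition $Q=E_0\cup E_1\cup\dots\cup E_m$, where $E_0=Q\setminus\bigcup_iC_i$. On $E_0$ we have $w=h'$. Each $E_j$ with $j\ge1$ is bounded and comes with a map $\psi_j$ and a function $\varphi^j\in\{\varphi_1,\dots,\varphi_N\}$ such that
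\begin{equation}\label{table}
\varphi^j\ge w\ \text{on }Q,\qquad \varphi^j=w\ \text{on }E_j,\qquad
\cL^{u,\psi_j(u)}\varphi^j(p)\le0\ \text{ if }u\in U,\ \dist(p,E_j)\le r .
\end{equation}
Let $\psi_0$ be any constant map from $U$ to $V$.

\smallskip\noindent\emph{Step 2: the strategy.}
Fix $u\in\cU_{t,\theta}$. We define controls $v^k$ and stopping times $\tau_k$ recursively, starting from a constant control $v^{-1}$ and $\tau_0=t$. Write $p^k_s=(s,X^{t,x;u,v^k}_s)$. For $k\ge0$, let $j_k$ be the index for which $p^{k-1}_{\tau_k}\in E_{j_k}$, and put
\begin{equation}\label{rec}
v^k_s=\begin{cases}v^{k-1}_s,&s<\tau_k,\\ \psi_{j_k}(u_s),&s\ge\tau_k,\end{cases}
\qquad
\tau_{k+1}=\theta\wedge\inf\{s\ge\tau_k:\ |p^k_s-p^k_{\tau_k}|\ge r\}.
\end{equation}
Let $v=\beta(u)$ be equal to $v^k$ on $[\tau_k,\tau_{k+1})$ for each $k$, and to $v^{-1}$ from time $\sup_k\tau_k$ on. Then $v\equiv v^k$ on $\lb t,\tau_{k+1}\rb$, so the path $p_s=(s,X^{t,x;u,v}_s)$ agrees with $p^k$ up to $\tau_{k+1}$. This path is uniformly continuous on $[t,\theta]$, and it moves a distance $r$ between $\tau_k$ and $\tau_{k+1}$ whenever $\tau_{k+1}<\theta$. Hence, almost surely, $\tau_k=\theta$ for all large $k$.

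Suppose that $u\equiv u'$ on $\lb t,S\rb$, and mark with a prime the objects built from $u'$. If $\tau_k\wedge S=\tau'_k\wedge S$ and $v^{k-1}\equiv v'^{\,k-1}$ on $\lb t,S\rb$, then $j_k=j'_k$ on $\{\tau_k<S\}$. By \eqref{rec}, it follows that $v^k\equiv v'^{\,k}$ on $\lb t,S\rb$, and then that $\tau_{k+1}\wedge S=\tau'_{k+1}\wedge S$. By induction, $\beta(u)\equiv\beta(u')$ on $\lb t,S\rb$. Thus $\beta\in\mathcal B_{t,\theta}$.

\smallskip\noindent\emph{Step 3: It\^o's formula.}
Let $(Y,Z,K^+,K^-)$ solve the RBSDE for the controls $(u,\beta(u))$ and the terminal value $g(X_\theta)$. Put $\lambda=2\mu+\mu^2$ and
\[
R_s=e^{\lambda s}\big((Y_s-w(p_s))^+\big)^2 .
\]
We claim that $ER_{\tau_k}\le ER_{\tau_{k+1}}$. On $\{j_k=0\}$ we have $R_{\tau_k}=0$, because $Y_s\le h'(p_s)$. Fix $j\ge1$ and work on the event $\{j_k=j\}\in\mathcal F_{\tau_k}$, for $s\in[\tau_k,\tau_{k+1}]$. Set
\[
\Delta_s=Y_s-\varphi^j(p_s),\qquad \zeta_s=Z_s-\sigma^T(p_s,u_s,v_s)D\varphi^j(p_s).
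\]
By It\^o's formula,
\begin{equation}\label{ito}
d\Delta_s=\big(c_s-\cL^{u_s,v_s}\varphi^j(p_s)\big)ds-dK^+_s+dK^-_s+\zeta_s\,dB_s,\qquad |c_s|\le\mu(|\Delta_s|+|\zeta_s|),
\end{equation}
where $c_s=f(p_s,Y_s-\Delta_s,Z_s-\zeta_s,u_s,v_s)-f(p_s,Y_s,Z_s,u_s,v_s)$. By \eqref{table}, $\cL^{u_s,v_s}\varphi^j(p_s)\le0$ for $s<\tau_{k+1}$. Where $\Delta_s>0$ we have $Y_s>w(p_s)\ge h(p_s)$, so $\Delta^+_s\,dK^+_s=0$. As in the usual comparison argument for RBSDEs~\cite{EK}, we obtain
\begin{align*}
d(\Delta_s^+)^2&=2\Delta^+_s\,d\Delta_s+\mathbf 1_{\{\Delta_s>0\}}|\zeta_s|^2ds\\
&\ge\mathbf 1_{\{\Delta_s>0\}}\big(|\zeta_s|^2-2\mu\Delta_s|\zeta_s|-2\mu\Delta_s^2\big)ds+2\Delta_s^+\zeta_s\,dB_s\\
&\ge-\lambda(\Delta^+_s)^2ds+2\Delta_s^+\zeta_s\,dB_s .
\end{align*}
So $e^{\lambda s}(\Delta_s^+)^2$ is a local submartingale between $\tau_k$ and $\tau_{k+1}$. It is bounded, because $p_s$ stays within distance $r$ of $E_j$ and $Y$ lies between the barriers. It is therefore a submartingale. By \eqref{table}, it equals $R$ at time $\tau_k$ and is at most $R$ at time $\tau_{k+1}$. Summing over $j$ proves the claim.

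Since $\sup_sR_s\le e^{\lambda T}\sup_s(h'-h)^2(p_s)$ is integrable, dominated convergence gives $ER_t\le ER_\theta$. Now $R_\theta=0$ because $g\le w(\theta,\cdot)$. Hence $Y_t\le w(t,x)$ a.s. This holds for every $u$, which proves (i).

\smallskip\noindent\emph{Step 4: lower functions.}
Now $\cH\varphi_i(p)>0$ for $p\in C_i$, so there is $\bar u\in U$ with $\inf_v\cL^{\bar u,v}\varphi_i>0$ near $p$. The covering in Step~1 gives a partition with $w=h$ on $E_0$ and, for $j\ge1$, points $\bar u_j\in U$ such that
\[
\varphi^j\le w\ \text{on }Q,\qquad \varphi^j=w\ \text{on }E_j,\qquad
\cL^{\bar u_j,v}\varphi^j(p)\ge0\ \text{ if }v\in V,\ \dist(p,E_j)\le r .
\]
Choose $\bar u_0$ arbitrarily, and let $\beta\in\mathcal B_{t,\theta}$ be given. Run the recursion of Step~2 with the pairs $(u^k,\beta(u^k))$, where $u^{-1}$ is constant and $u^k$ equals $u^{k-1}$ before $\tau_k$ and $\bar u_{j_k}$ from $\tau_k$ on. The resulting control $u$ satisfies $u\equiv u^k$ on $\lb t,\tau_{k+1}\rb$. Since $\beta$ is nonanticipative, $\beta(u)\equiv\beta(u^k)$ there too. So the path of $(u,\beta(u))$ agrees with $p^k$ up to $\tau_{k+1}$, and again $\tau_k=\theta$ for large $k$.

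Repeat Step~3 with $R_s=e^{\lambda s}((w(p_s)-Y_s)^+)^2$ and $\Delta_s=\varphi^j(p_s)-Y_s$. All signs in \eqref{ito} are reversed. We have $R_{\tau_k}=0$ on $\{j_k=0\}$ because $Y_s\ge h(p_s)$. Also $\Delta_s^+\,dK^-_s=0$, because $\Delta_s>0$ implies $Y_s<w(p_s)\le h'(p_s)$. We conclude that $Y_t\ge w(t,x)$ a.s. As $\beta$ was arbitrary, (ii) follows.
\end{proof}

\section{Viscosity Solutions of the Isaacs Equations with Obstacles: Existence}

For $H=H^-$ or $H=H^+$ we consider the problem
\begin{equation}\label{pde}
\left\{\begin{aligned}
&\min\big\{w-h,\ \max[-\partial_tw-H(t,x,w,Dw,D^2w),\ w-h']\big\}=0\quad\text{in }[0,T)\times\R^n,\\
&w(T,\cdot)=\Phi .
\end{aligned}\right.
\end{equation}

\begin{definition}
An upper semicontinuous function $w:Q\to\R$ is a viscosity subsolution of \eqref{pde} if $w(T,\cdot)\le\Phi$ and
\[
\min\big\{w-h,\ \max[-\partial_t\varphi-H(\cdot,w,D\varphi,D^2\varphi),\ w-h']\big\}\le0
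\]
at every \emph{test point}, that is, at every point of $[0,T)\times\R^n$ where $w-\varphi$ has a local maximum for some $\varphi\in C^2(Q)$. Supersolutions are lower semicontinuous and are defined with local minima and the opposite inequalities. A viscosity solution is a function which is both.
\end{definition}

\begin{remark}\label{tests}
Near a test point $p_0$, one may replace $\varphi$ by its second order Taylor polynomial plus or minus $\eta|p-p_0|^2$, and let $\eta\downarrow0$. Hence the $C^3$ test functions with bounded derivatives used in~\cite{BL} give the same notion. For the same reason, and by the continuity of $H$, the inequalities hold for the elements of $\bar J^{2,+}w$ and $\bar J^{2,-}w$, respectively.
\end{remark}

\begin{theorem}\label{main}
Assume {\rm(H)}.
\begin{itemize}
\item[\rm(i)] For every $(t,x)\in Q$, the random variables $W^\pm(t,x)$ are almost surely constant. The resulting functions $W^\pm:Q\to\R$ are continuous viscosity solutions of \eqref{pde} with $H=H^\pm$.
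\item[\rm(ii)] These two problems have no other viscosity solutions.
\item[\rm(iii)] For $0\le t<\theta\le T$ and $x\in\R^n$, the DPP holds: $W^\pm(t,x)=\Gamma^\pm_{t,\theta}[W^\pm(\theta,\cdot)](x)$ a.s.
\end{itemize}
\end{theorem}

We first put the definition into a form which is symmetric in the two obstacles.

\begin{lemma}\label{form}
An upper semicontinuous $w$ is a subsolution if and only if $w(T,\cdot)\le\Phi$, $w\le h'$ on $Q$, and $\partial_t\varphi+H(\cdot,w,D\varphi,D^2\varphi)\ge0$ at the test points where $w>h$. A lower semicontinuous $w$ is a supersolution if and only if $w(T,\cdot)\ge\Phi$, $w\ge h$ on $Q$, and $\partial_t\varphi+H(\cdot,w,D\varphi,D^2\varphi)\le0$ at the test points where $w<h'$.
\end{lemma}

\begin{proof}
Since $h<h'$, these are just the defining inequalities, except that $w\le h'$ and $w\ge h$ are asserted everywhere and not only at test points. At $t=T$ they follow from (H). Let $w$ be a subsolution and $p_0\in[0,T)\times\R^n$. The maximizers $p_k$ of $w(p)-k|p-p_0|^2$ over a small closed ball around $p_0$ tend to $p_0$, so they are eventually test points. Hence $w(p_0)\le w(p_k)\le h'(p_k)\to h'(p_0)$. The argument for supersolutions is the same.
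\end{proof}

Define
\[
\ow=\inf\{w:\ w\text{ is an upper function}\},\qquad \uw=\sup\{w:\ w\text{ is a lower function}\}.
\]
Both functions lie between $h$ and $h'$. The first is upper semicontinuous and the second is lower semicontinuous.

\begin{proposition}\label{perron}
The function $\ow$ is a subsolution, and $\uw$ is a supersolution, of \eqref{pde} with $H=H^-$.
\end{proposition}

\begin{proof}
The argument for $\ow$ uses no property of $H^-$ except continuity. The statement for $\uw$ therefore follows from it when $(w,h,h',\Phi)$ is replaced by $(-w,-h',-h,-\Phi)$ and $H^-$ by $-H^-(p,-y,-q,-A)$.

\smallskip\noindent\emph{Step 1: the terminal condition.}
Given $x_0\in\R^n$ and $\varepsilon>0$, let
\[
\varphi(t,x)=\Phi(x_0)+\varepsilon+\frac{\mu^2}{2\varepsilon}|x-x_0|^2+M(T-t).
\]
For large $M$ we have $h(t,x_0)\le\Phi(x_0)+\frac\varepsilon2+M(T-t)$ on $[0,T]$. Since $\mu|x-x_0|\le\frac\varepsilon2+\frac{\mu^2}{2\varepsilon}|x-x_0|^2$, it follows that $\varphi\ge h$ and $\varphi(T,\cdot)\ge\Phi$. The closed set $\{\varphi\le h'\}$ lies in a compact set which does not depend on $M\ge0$. On it $h\le\varphi\le h'$, so $\varphi$, $D\varphi$ and $D^2\varphi$ are bounded there independently of large $M$. As $\partial_t\varphi=-M$, we get $\cH\varphi<0$ on this set for large $M$. Thus $h'\wedge\varphi$ is an upper function, and $\ow(T,x_0)\le\Phi(x_0)+\varepsilon$.

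\smallskip\noindent\emph{Step 2: the differential inequality.}
If the inequality of Lemma~\ref{form} fails, there are $p_0\in[0,T)\times\R^n$ and $\varphi\in C^2(Q)$ such that
\[
\varphi\ge\ow\ \text{near }p_0,\qquad \varphi(p_0)=\ow(p_0)>h(p_0),\qquad \cH\varphi(p_0)<0 .
\]
Using a cutoff, join $\varphi$ away from $p_0$ to a function $C(1+|x|^2)\ge h'$, and then add $|p-p_0|^4$. This preserves the three properties and gives $\varphi\ge\ow+|p-p_0|^4$ on all of $Q$. Put $\tilde\varphi=\varphi-r^4/2$, where $r>0$ is so small that
\[
t<T,\qquad\tilde\varphi>h,\qquad\cH\tilde\varphi<0\qquad\text{on }B(p_0,r).
\]
The set $\{\tilde\varphi\le h'\}\setminus B(p_0,r)$ is compact, and $\ow<\tilde\varphi$ on it. So each of its points has a neighborhood on which some upper function is less than $\tilde\varphi$. Taking the minimum over a finite subcover, we find an upper function $w$ with $w<\tilde\varphi$ on this set. Since $w\le h'$, we have $w<\tilde\varphi$ everywhere outside $B(p_0,r)$.

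Then $w\wedge\tilde\varphi$ is an upper function. Indeed, it equals $w$ outside the ball, so (a) holds; the old contact sets shrink; and the new contact set lies in the ball. But its value at $p_0$ is at most $\ow(p_0)-r^4/2$, contrary to the definition of $\ow$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Fix $(t,x)$ with $t<T$. Apply Proposition~\ref{verif}, with $\theta=T$ and $g=\Phi$, to sequences of lower and upper functions whose values at $(t,x)$ tend to $\uw(t,x)$ and $\ow(t,x)$. This gives
\[
\uw(t,x)\le W^-(t,x)\le\ow(t,x)\quad\text{a.s.}
\]
For $t=T$ the same inequalities hold by Definition~\ref{upper}. On the other hand, $\ow\le\uw$ by Proposition~\ref{perron} and the comparison principle, Theorem~\ref{comp} below. Hence $W^-(t,x)=\uw(t,x)=\ow(t,x)$ a.s. So $W^-$ is deterministic, both lower and upper semicontinuous, and both a supersolution and a subsolution. This is (i), and (ii) follows from Theorem~\ref{comp}.

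The continuous function $g=W^-(\theta,\cdot)$ lies above every lower function and below every upper function at time $\theta$. Proposition~\ref{verif} now gives $\uw(t,x)\le\Gamma^-_{t,\theta}[g](x)\le\ow(t,x)$ a.s., which is (iii).

Finally, $(-Y,-Z,K^-,K^+)$ solves the RBSDE with generator $-f(t,x,-y,-z,u,v)$, lower barrier $-h'$, upper barrier $-h$ and terminal function $-\Phi$. These data satisfy (H). With the players interchanged, their lower value function is $-W^+$ and their lower Hamiltonian is $-H^+(p,-y,-q,-A)$. By Lemma~\ref{form}, the assertions just proved for this game are the assertions for $W^+$.
\end{proof}

\section{Viscosity Solutions of the Isaacs Equations with Obstacles: Uniqueness}

It remains to prove the comparison principle. The proof is the standard doubling of variables~\cite{CIL} and uses only Lemmas~\ref{ci} and~\ref{form}.

\begin{theorem}\label{comp}
Assume {\rm(H)}, and let $H=H^-$ or $H=H^+$. If $w_1$ is a subsolution and $w_2$ is a supersolution of \eqref{pde}, then $w_1\le w_2$ on $Q$.
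\end{theorem}

\begin{proof}
Let $\chi(t,x)=e^{\lambda(T-t)}(1+|x|^2)$. By the linear growth of $b$ and $\sigma$, there is a constant $C_0$, independent of $\lambda$ and $\delta>0$, such that $\rho=\delta\chi$ satisfies
\begin{equation}\label{rho}
|H(p,y,q\pm D\rho(p),A\pm D^2\rho(p))-H(p,y,q,A)|\le C_0\,\rho(p)
\end{equation}
for all $(p,y,q,A)$. Fix $\lambda>C_0+\mu$, and suppose that $w_1>w_2$ somewhere. By Lemma~\ref{form}, $w_1-w_2\le h'-h\le C(1+|x|)$. Hence $(w_1-w_2)/(2\chi)$ attains a positive maximum, which we take as $\delta$. Then $\tilde w_1=w_1-\rho$ and $\tilde w_2=w_2+\rho$ satisfy $\max_Q(\tilde w_1-\tilde w_2)=0$.

\smallskip\noindent\emph{Step 1: doubling the variables.}
For $\varepsilon,\gamma>0$, let $p=(t,x)$ and $p'=(t',x')$ maximize
\[
\tilde w_1(p)-\tilde w_2(p')-\frac{|x-x'|^2}{2\varepsilon}-\frac{|t-t'|^2}{2\gamma}.
\]
The maximum exists, since $w_1\le h'$, $w_2\ge h$ and $\rho$ grows quadratically, and it is nonnegative. It follows that $h(p')\le w_2(p')\le w_1(p)\le h'(p)$, and that
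\[
|x|,\quad|x'|,\quad|w_1(p)|,\quad|w_2(p')|,\quad|x-x'|^2/\varepsilon,\quad|t-t'|^2/\gamma
\]
are bounded independently of $\varepsilon$ and $\gamma$. In particular $q=(x-x')/\varepsilon$ is bounded independently of $\gamma$. By uniform continuity on compact sets, we can therefore choose $\gamma=\gamma(\varepsilon)\le\varepsilon$ so small that, for all $u,v$, the three functions
\[
b(\cdot,x',u,v),\qquad\sigma(\cdot,x',u,v),\qquad f\big(\cdot,x',w_2(p'),\sigma^T(p',u,v)q,u,v\big)
\]
have values at $t$ and $t'$ which differ by at most $\varepsilon$.

Along a sequence $\varepsilon\to0$, both $p$ and $p'$ converge to a point $p_0=(t_0,x_0)$. We have
\[
\limsup\tilde w_1(p)\le\tilde w_1(p_0)\le\tilde w_2(p_0)\le\liminf\tilde w_2(p'),\qquad
\tilde w_1(p)-\tilde w_2(p')\ge\frac{|x-x'|^2}{2\varepsilon}.
\]
Consequently
\[
\frac{|x-x'|^2}{\varepsilon}\to0,\quad w_1(p)\to w_1(p_0),\quad w_2(p')\to w_2(p_0),\quad w_1(p_0)-w_2(p_0)=2\rho(p_0)>0 .
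\]
Thus $t_0<T$ and $h(p_0)\le w_2(p_0)<w_1(p_0)\le h'(p_0)$. For small $\varepsilon$ we get $t,t'<T$, $w_1(p)>h(p)$ and $w_2(p')<h'(p')$, so both differential inequalities of Lemma~\ref{form} apply.

\smallskip\noindent\emph{Step 2: the contradiction.}
Apply Lemma~\ref{ci} to $\tilde w_1,\tilde w_2$ with $\Lambda=\mathrm{diag}(1/\gamma,I/\varepsilon)$ and $\kappa=\varepsilon$. Write $\pi=(a,q)$, and let $A_1,A_2$ be the spatial blocks of $M_1,M_2$. Then
\begin{equation}\label{mat}
\langle A_1e,e\rangle-\langle A_2e',e'\rangle\le\frac3\varepsilon|e-e'|^2,\qquad e,e'\in\R^n .
\end{equation}
Remark~\ref{tests}, the identity $\partial_t\rho=-\lambda\rho$ and \eqref{rho} give
\[
a+H(p,w_1(p),q,A_1)\ge(\lambda-C_0)\rho(p),\qquad a+H(p',w_2(p'),q,A_2)\le-(\lambda-C_0)\rho(p').
\]
Put $\eta=\mu|x-x'|+\varepsilon$. The values of $b$ at $(p,u,v)$ and $(p',u,v)$ differ by at most $\eta$, and so do those of $\sigma$. Subtracting the two inequalities and applying \eqref{mat} to the columns of $\sigma$, we find
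\begin{align*}
(\lambda-C_0)(\rho(p)+\rho(p'))&\le\sup_{u,v}\big[\ell(p,w_1(p),q,A_1,u,v)-\ell(p',w_2(p'),q,A_2,u,v)\big]\\
&\le\frac{3\eta^2}{2\varepsilon}+(1+\mu)|q|\eta+\eta+\mu\big(w_1(p)-w_2(p')\big).
\end{align*}
The first three terms tend to $0$, because $|x-x'|^2/\varepsilon\to0$. In the limit, $2(\lambda-C_0)\rho(p_0)\le2\mu\rho(p_0)$, which contradicts the choice of $\lambda$.
\end{proof}

\begin{remark}
Since $H^-\le H^+$, the function $W^-$ is a subsolution of the problem with $H=H^+$. Theorem~\ref{comp} gives $W^-\le W^+$. Under the Isaacs condition $H^-=H^+$, Theorem~\ref{main}(ii) gives $W^-=W^+$, so the game has a value.
\end{remark}

\end{document}
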